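# Uniqueness and Exact Norms of Minimal Projections onto Zero-Trace Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart showed that $\mathbf M\mapsto \mathbf M-(\operatorname{tr}(\mathbf M)/k)\mathbf I$ is a minimal projection from the real $k\times k$ matrices onto the zero-trace matrices for every unitarily invariant norm. It is first proved here that there is never another minimal projection. The projection constant is then determined for every Schatten $p$-norm with $1<p<\infty$ and every $k\ge2$. For $p\neq2$ and $k\ge3$, it is attained only at symmetric matrices with two distinct eigenvalues. Finally, the projection constant is obtained in closed form for the Ky-Fan norms of orders $2,\dots,k-1$, where symmetric matrices do not always suffice.

*Key words and phrases:* minimal projections, projection constants, zero-trace matrices, Schatten norms, Ky-Fan norms.

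*AMS classification:* 15A60, 41A65, 46B20, 47A30.

## 1 Introduction

This article concerns projections from $\mathbb R^{k\times k}$, $k\ge 2$, onto the hyperplane $\mathbb U_{\mathbf I}$ of zero-trace matrices. Foucart [3, Theorem 1] proved that

$$\mathcal P(\mathbf M):=\mathbf M-\frac{\operatorname{tr}(\mathbf M)}{k}\mathbf I$$

has the least norm among them whenever the matrix norm is unitarily invariant. He gave the value $2(k-1)/k$ of the projection constant for the spectral and nuclear norms. He also gave the upper bounds $[2(k-1)/k]^{|p-2|/p}$ for the Schatten $p$-norms and $2(k-1)/k$ for the Ky-Fan norms [3, Theorem 3 and Corollary 4]. We strengthen minimality to uniqueness and replace both bounds by exact values.

The closest earlier results are about functions and vectors. With $1/p+1/p'=1$, set

$$C_p(\alpha):=\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{p'-1}+(1-\alpha)^{p'-1}\big)^{1/p'}.$$

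Franchetti [4] showed that subtracting the mean is an operator of norm $\max_{0\le\alpha\le1} C_p(\alpha)$ on $L_p[0,1]$. On $\ell_p^k$, the norm was found to be $\max_jC_p(j/k)$ by Skrzypek [12] for $k\le4$ and by Lewicki and Skrzypek [9] for large $k$. The latter conjectured the formula for all $k$, see the account in [11].

Less is known for matrices. Heinävaara [7] embedded real two-dimensional subspaces of Schatten classes isometrically into $L_p$. This can be used to transfer Franchetti's upper bound, but that bound does not depend on $k$. Bhatia, Choi, and Davis [2] studied the related map that removes the diagonal, with matching bounds for $p=1,2,\infty$. Gleit and Lazar [5] bounded the norms of all hyperplane projections away from one for the spectral and nuclear norms. Mielczarek [10] proved uniqueness of the minimal projection onto symmetric matrices for the spectral norm.

Section 2 establishes that $\mathcal P$ is the only minimal projection for every unitarily invariant norm. Section 3 shows that the projection constant for the Schatten $p$-norm is $\max_jC_p(j/k)$. The main difficulty there is to rule out nonsymmetric extremal matrices. The argument in [3] passes from a matrix to its eigenvalues, which do not determine the norms of nonnormal matrices, so we do not rely on it. Section 4 treats the Ky-Fan norms and shows that a reduction to symmetric matrices is false in general.

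The notation follows [3]. Matrices are real, except in the remark closing Section 3. We write $\langle\mathbf M,\mathbf N\rangle=\operatorname{tr}(\mathbf M^\top\mathbf N)$, and $\|\cdot\|_F$ is the associated Frobenius norm. The Schatten norm $\|\mathbf M\|_{S_p}$ is the $\ell_p$-norm of the singular values of $\mathbf M$, and the Ky-Fan norm $\|\mathbf M\|_{(s)}$ is the sum of the $s$ largest ones. Operator norms of linear maps carry a triple bar, and $\lambda(\mathbb U_{\mathbf I},\cdot)$ is the least norm of a projection onto $\mathbb U_{\mathbf I}$. A nonzero $\mathbf M$ is called *extremal* if $\|\mathcal P(\mathbf M)\|=|||\mathcal P|||\,\|\mathbf M\|$. For $2\times2$ matrices, we use

$$\mathbf K=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \mathbf D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \mathbf S=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Computing the Frobenius norm and the determinant shows that

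$$a\mathbf I+b\mathbf K+c\mathbf D+d\mathbf S\quad\text{has singular values}\quad\Big|\sqrt{a^2+b^2}\pm\sqrt{c^2+d^2}\Big|.\tag{1}$$

## 2 Uniqueness for unitarily invariant norms

In this section, $\|\cdot\|$ is an arbitrary unitarily invariant norm on $\mathbb R^{k\times k}$.

**Theorem 1.** *For every $k\ge2$, the map $\mathcal P$ is the only minimal projection onto $\mathbb U_{\mathbf I}$.*

Two facts are needed. The first one identifies the cases where the projection constant is trivial.

**Proposition 2.** *One has $|||\mathcal P|||=1$ if and only if $k=2$ or $\|\cdot\|$ is a multiple of the Frobenius norm.*

*Proof.* The Frobenius case is clear. For $k=2$, changing $a$ to $-a$ in (1) preserves the norm, and $\mathcal P(\mathbf M)$ is the average of the two matrices.

Conversely, let $k\ge3$ and $|||\mathcal P|||=1$. Then $\|\mathbf M\|\le\|\mathbf M+\varepsilon\mathbf I\|$ for all $\mathbf M\in\mathbb U_{\mathbf I}$ and $\varepsilon\in\mathbb R$. By invariance, $\|\mathbf M\|\le\|\mathbf M+\varepsilon\mathbf U\|$ whenever $\mathbf U$ is orthogonal and $\langle\mathbf M,\mathbf U\rangle=0$. If the norm is differentiable at $\mathbf M$ with gradient $\mathbf N$, it follows that $\langle\mathbf N,\mathbf U\rangle=0$ for all such $\mathbf U$.

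We claim that $\mathbf N$ is a multiple of $\mathbf M$. By invariance, we may take $\mathbf M=\operatorname{diag}(\mathbf x)$. Conjugating by diagonal sign matrices shows that $\mathbf N=\operatorname{diag}(\mathbf y)$. Let $\mathbf C$ be the cyclic permutation matrix with $C_{i,i+1}=1$, indices being taken modulo $k$. The map sending a skew-symmetric $\boldsymbol\Omega$ to the diagonal of $\mathbf Ce^{\boldsymbol\Omega}$ vanishes at $\mathbf 0$. Its derivative there is $\boldsymbol\Omega\mapsto(\Omega_{i+1,i})_i$, which is onto because $k\ge3$. Diagonals of orthogonal matrices therefore fill a neighborhood of the origin. Hence $\mathbf y$ is orthogonal to $\mathbf x^\perp$, which proves the claim.

By homogeneity, $\mathbf N=\|\mathbf M\|\mathbf M/\|\mathbf M\|_F^2$. The locally Lipschitz function $\|\mathbf M\|/\|\mathbf M\|_F$ thus has zero gradient almost everywhere on $\mathbb R^{k\times k}\setminus\{\mathbf 0\}$, so it is constant. $\square$

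Every projection onto $\mathbb U_{\mathbf I}$ has the form

$$\mathcal P_{\mathbf Z}(\mathbf M)=\mathcal P(\mathbf M)-\operatorname{tr}(\mathbf M)\mathbf Z\qquad\text{for some }\mathbf Z\in\mathbb U_{\mathbf I}.$$

The second fact refines the averaging argument of [3].

**Proposition 3.** *The projection $\mathcal P$ is minimal. If there is another minimal projection, then $\mathcal P_{\mathbf Z}$ is minimal for all sufficiently small $\mathbf Z\in\mathbb W$, where $\mathbb W$ is either the space of skew-symmetric matrices or the space of symmetric zero-trace matrices.*

*Proof.* The set $\Gamma$ of those $\mathbf Z$ for which $\mathcal P_{\mathbf Z}$ is minimal is nonempty and convex. It is invariant under transposition and orthogonal conjugation, since these are trace-preserving isometries. The conjugates of any $\mathbf Z\in\mathbb U_{\mathbf I}$ by the signed permutation matrices average to $\mathbf 0$, so $\mathbf 0\in\Gamma$.

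Let $\mathbf Z\in\Gamma$ be nonzero. Either $\mathbf Z$ is skew-symmetric, or $(\mathbf Z+\mathbf Z^\top)/2$ is a nonzero element of $\Gamma$. So $\Gamma\cap\mathbb W\ne\{\mathbf 0\}$ for one of the two spaces $\mathbb W$. The orthogonal group acts irreducibly on each of them, hence $\Gamma\cap\mathbb W$ spans $\mathbb W$. Being convex and containing $\mathbf 0$, it has an interior point relative to $\mathbb W$. Averaging the conjugates of this point shows that $\mathbf 0$ is an interior point, too. $\square$

As in [8], uniqueness now comes from an examination of norming functionals.

*Proof of Theorem 1.* Suppose that uniqueness fails, and let $\mathbb W$ be as in Proposition 3.

Assume first that $k\ge3$. A norm-one projection in a Euclidean space is orthogonal, so Proposition 2 gives $|||\mathcal P|||>1$. An extremal matrix $\mathbf M$ then has nonzero trace. With $\mathbf X=\mathcal P(\mathbf M)\neq\mathbf 0$, minimality of the projections $\mathcal P_{\mathbf Z}$ yields

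$$\|\mathbf X+\mathbf Z\|\le\|\mathbf X\|\qquad\text{for all small }\mathbf Z\in\mathbb W.$$

Choose $\mathbf N$ of dual norm one with $\langle\mathbf N,\mathbf X\rangle=\|\mathbf X\|$. The above inequality forces $\mathbf N\perp\mathbb W$, and in turn $\langle\mathbf N,\mathbf X+\mathbf Z\rangle=\|\mathbf X+\mathbf Z\|$ for small $\mathbf Z\in\mathbb W$. The function $\mathbf U\mapsto\langle\mathbf N,\mathbf U(\mathbf X+\mathbf Z)\rangle$ on the orthogonal group is thus maximized at $\mathbf I$. Differentiating shows that $(\mathbf X+\mathbf Z)\mathbf N^\top$ is symmetric. Consequently, $\mathbf Z\mathbf N^\top$ is symmetric for every $\mathbf Z\in\mathbb W$.

If $\mathbb W$ consists of the skew-symmetric matrices, then $\mathbf N$ is symmetric and anticommutes with all of them. Its eigenvalues satisfy $\nu_i+\nu_j=0$ for $i\ne j$. Since $k\ge3$, this gives $\mathbf N=\mathbf 0$, which is absurd.

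Otherwise, $\mathbf N=c\mathbf I+\mathbf L$ with $\mathbf L$ skew-symmetric, and $\mathbf L$ anticommutes with every zero-trace matrix $\operatorname{diag}(\mathbf z)$. This reads $(z_i+z_j)L_{i,j}=0$, so $\mathbf L=\mathbf 0$ because $k\ge3$. Then $\|\mathbf X\|=c\operatorname{tr}(\mathbf X)=0$, which is also absurd.

Assume now that $k=2$. For some $\varepsilon\ne0$, one of $\mathcal P_{\varepsilon\mathbf K}$ and $\mathcal P_{\varepsilon\mathbf D}$ has norm one. The first maps $\mathbf K-2\varepsilon\mathbf I$, of norm $\sqrt{1+4\varepsilon^2}\,\|\mathbf K\|$, to $(1+4\varepsilon^2)\mathbf K$, so its norm exceeds one. The second maps $a\mathbf I+\mathbf K+c\mathbf D$ to $\mathbf K+(c-2\varepsilon a)\mathbf D$. If it has norm one, then (1) shows that $n(c):=\|\mathbf K+c\mathbf D\|$ satisfies

$$n(c-2\varepsilon a)\le\big\|\sqrt{1+a^2}\,\mathbf K+c\mathbf D\big\|\le n(c)+\frac{a^2}{2}\|\mathbf K\|\qquad\text{for all }a,c\in\mathbb R.$$

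So $n$ has zero derivative everywhere, although it is unbounded. This contradiction completes the proof. $\square$

## 3 Projection constants for Schatten norms

The main result of the article reads as follows.

**Theorem 4.** *For $k\ge2$ and $1<p<\infty$,*

$$\lambda\big(\mathbb U_{\mathbf I},\mathcal M^{k\times k}_{S_p}\big)=\max_{1\le j\le k/2}\frac{\big(j^{p-1}+(k-j)^{p-1}\big)^{1/p}\big(j^{p'-1}+(k-j)^{p'-1}\big)^{1/p'}}{k},$$

*where $j$ ranges over integers. If $k\ge3$ and $p\ne2$, every extremal matrix is symmetric and has exactly two distinct eigenvalues.*

For instance, when $p=4$, the constant is about $1.064$ for $k=3$ and tends to about $1.212$ as $k\to\infty$. The corresponding bounds from [3] are about $1.155$ and $1.414$. Letting $p\to1$ or $p\to\infty$ recovers the value $2(k-1)/k$.

Subsections 3.1 to 3.4 assume that $k\ge3$ and $p>2$. Thus $\Lambda:=|||\mathcal P|||^p>1$ by Proposition 2.

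### 3.1 Optimality conditions

Set $\varphi(x)=|x|^{p-2}x$ and $\mathcal J(\mathbf M)=\mathbf M(\mathbf M^\top\mathbf M)^{(p-2)/2}$. The gradient of $\|\mathbf M\|_{S_p}^p$ is $p\mathcal J(\mathbf M)$. Moreover, $\mathcal J(\mathbf U\mathbf M\mathbf V)=\mathbf U\mathcal J(\mathbf M)\mathbf V$ for orthogonal $\mathbf U,\mathbf V$, and $\mathcal J(\mathbf M)=\varphi(\mathbf M)$ for symmetric $\mathbf M$.

Let $\mathbf M$ be extremal. Its trace is nonzero because $\Lambda>1$, and we rescale so that $\operatorname{tr}(\mathbf M)=k$. The nonpositive function $\|\mathcal P(\cdot)\|_{S_p}^p-\Lambda\|\cdot\|_{S_p}^p$ vanishes at $\mathbf M$, and so does its gradient. This gives

$$\mathcal J(\mathbf M-\mathbf I)-\Lambda\mathcal J(\mathbf M)=-\beta\mathbf I,\qquad\beta:=-\frac1k\operatorname{tr}\mathcal J(\mathbf M-\mathbf I).\tag{2}$$

Note that $\beta>0$, since convexity yields $-pk\beta\le\|\mathbf M\|_{S_p}^p-\|\mathbf M-\mathbf I\|_{S_p}^p<0$. In addition, $\mathbf M$ maximizes

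$$\Phi(\mathbf B):=\|\mathbf B-\mathbf I\|_{S_p}^p-\Lambda\|\mathbf B\|_{S_p}^p$$

among matrices of trace $k$.

After an orthogonal conjugation, $\mathbf M$ is a direct sum of *irreducible* blocks $\mathbf B$, meaning that no nontrivial subspace is invariant under both $\mathbf B$ and $\mathbf B^\top$. Each block satisfies the matrix equation in (2) with the same $\beta$. Since $\Phi$ is additive over direct sums, each block also maximizes $\Phi$ among matrices of its own size and trace.

### 3.2 Reduction to blocks of size at most two

**Proposition 5.** *Every irreducible block $\mathbf B$ has size one or two.*

*Proof.* Put $\mathbf X=\mathbf B-\mathbf I$. By (2), we can define

$$\mathbf Y:=\mathcal J(\mathbf X)-\beta\mathbf X=\Lambda\mathcal J(\mathbf B)-\beta\mathbf B.$$

The matrices $\mathbf X^\top\mathbf Y$, $\mathbf B^\top\mathbf Y$, and $\mathbf Y\mathbf B^\top$ are symmetric. Hence $\mathbf Y=\mathbf B^\top\mathbf Y-\mathbf X^\top\mathbf Y$ is symmetric, and

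$$\mathbf B^\top\mathbf Y=\mathbf Y\mathbf B,\qquad\mathbf Y\mathbf B^\top=\mathbf B\mathbf Y.$$

It follows that $\mathbf Y^2$ commutes with $\mathbf B$ and $\mathbf B^\top$. By irreducibility, $\mathbf Y^2=h^2\mathbf I$ for some $h\ge0$.

*Case $h=0$.* The nonzero singular values of $\mathbf B$ all equal $r=(\beta/\Lambda)^{1/(p-2)}$, and those of $\mathbf X$ all equal $\rho=\beta^{1/(p-2)}$. If $\mathbf B$ is invertible, it is a multiple of an orthogonal matrix, and irreducibility limits its size to two.

Otherwise, take $\mathbf v\ne\mathbf 0$ with $\mathbf B\mathbf v=\mathbf 0$ and put $\mathbf w=\mathbf B^\top\mathbf v$. Applying $\mathbf X\mathbf X^\top\mathbf X=\rho^2\mathbf X$ and then $\mathbf B^\top\mathbf B\mathbf B^\top=r^2\mathbf B^\top$ to $\mathbf v$ gives

$$\mathbf B\mathbf w=\mathbf w+(\rho^2-1)\mathbf v,\qquad\mathbf B^\top\mathbf w=(r^2-\rho^2+1)\mathbf w.$$

So the span of $\mathbf v$ and $\mathbf w$ is invariant under $\mathbf B$ and $\mathbf B^\top$, and it must be the whole space.

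*Case $h>0$.* The matrix $\mathbf E=\mathbf Y/h$ is symmetric and orthogonal. The matrices

$$\mathbf R:=\mathbf E\mathbf B,\qquad\mathbf Q:=\mathbf E\mathbf X=\mathbf R-\mathbf E$$

are symmetric. A subspace invariant under two of $\mathbf E,\mathbf Q,\mathbf R$ is invariant under $\mathbf B=\mathbf E\mathbf R$ and $\mathbf B^\top=\mathbf R\mathbf E$, hence is trivial. Multiplying the definition of $\mathbf Y$ by $\mathbf E$ gives $f(\mathbf Q)=g(\mathbf R)=\mathbf 0$, where

$$f(x)=\varphi(x)-\beta x-h,\qquad g(x)=\Lambda\varphi(x)-\beta x-h.$$

Each of $f$ and $g$ is successively increasing, decreasing, and increasing. Each therefore has at most three zeros, and when there are three, the derivative has signs $+,-,+$ at them.

Suppose that $\mathbf Q$ or $\mathbf R$ has at most two distinct eigenvalues. This matrix and $\mathbf E$ are then affine functions of orthogonal projections $\boldsymbol\Pi$ and $\boldsymbol\Pi'$. As is classical for two projections [6], an eigenvector $\mathbf v$ of $\boldsymbol\Pi+\boldsymbol\Pi'$ yields a common invariant subspace spanned by $\mathbf v$ and $\boldsymbol\Pi\mathbf v$. So $\mathbf B$ has size at most two.

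It remains to exclude that $\mathbf Q$ has eigenvalues $q_1<q_2<q_3$ and $\mathbf R$ has eigenvalues $r_1<r_2<r_3$. Let $\boldsymbol\Pi_i$ and $\boldsymbol\Pi_i'$ be the respective spectral projections. For symmetric $\mathbf Z$,

$$\Phi(\mathbf B+\varepsilon\mathbf E\mathbf Z)=\operatorname{tr}|\mathbf Q+\varepsilon\mathbf Z|^p-\Lambda\operatorname{tr}|\mathbf R+\varepsilon\mathbf Z|^p.$$

We recall the following consequence of the Daleckii–Krein formula [1, Theorem V.3.3]. For $F\in C^2(\mathbb R)$, the second derivative of $\operatorname{tr}F(\mathbf Q+\varepsilon\mathbf Z)$ at $\varepsilon=0$ is

$$\sum_{i,j}F'[q_i,q_j]\,\|\boldsymbol\Pi_i\mathbf Z\boldsymbol\Pi_j\|_F^2,$$

where the brackets denote a divided difference. For $i\ne j$, we have $\varphi[q_i,q_j]=\beta=\Lambda\varphi[r_i,r_j]$. The contributions $\beta\|\mathbf Z\|_F^2$ of the two traces cancel, leaving

$$\frac1p\frac{d^2}{d\varepsilon^2}\Phi(\mathbf B+\varepsilon\mathbf E\mathbf Z)\Big|_{\varepsilon=0}=\sum_{i}f'(q_i)\|\boldsymbol\Pi_i\mathbf Z\boldsymbol\Pi_i\|_F^2-\sum_ig'(r_i)\|\boldsymbol\Pi'_i\mathbf Z\boldsymbol\Pi'_i\|_F^2.\tag{3}$$

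We shall make (3) positive without changing the trace of $\mathbf B$. Let $\mathbb V$ and $\mathbb V'$ be the spaces of symmetric matrices commuting with $\mathbf Q$ and with $\mathbf R$, respectively. Consider the pair of orthogonal projections

$$\mathbf Z\mapsto\Big(\sum_i\boldsymbol\Pi_i\mathbf Z\boldsymbol\Pi_i,\ \sum_i\boldsymbol\Pi'_i\mathbf Z\boldsymbol\Pi'_i\Big)\in\mathbb V\times\mathbb V'.$$

A pair $(\mathbf C,\mathbf C')$ is orthogonal to the range of this map exactly when $\mathbf C=-\mathbf C'$. Such a $\mathbf C$ commutes with both $\mathbf Q$ and $\mathbf R$, so it is scalar. The range therefore consists of all pairs with $\operatorname{tr}(\mathbf C)=\operatorname{tr}(\mathbf C')$.

Choose $(\xi_1,\xi_2,\xi_3)\ne\mathbf 0$ so that $\mathbf C=\xi_1\boldsymbol\Pi_1+\xi_3\boldsymbol\Pi_3$ and $\mathbf C'=\xi_2\boldsymbol\Pi'_2$ satisfy the two linear equations

$$\operatorname{tr}(\mathbf C)=\operatorname{tr}(\mathbf C'),\qquad\langle\mathbf Q,\mathbf C\rangle=\langle\mathbf R,\mathbf C'\rangle.$$

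Let $\mathbf Z$ be a preimage of $(\mathbf C,\mathbf C')$. Then

$$\operatorname{tr}(\mathbf E\mathbf Z)=\langle\mathbf R,\mathbf Z\rangle-\langle\mathbf Q,\mathbf Z\rangle=\langle\mathbf R,\mathbf C'\rangle-\langle\mathbf Q,\mathbf C\rangle=0.$$

On the other hand, (3) is positive because $f'(q_1)>0$, $f'(q_3)>0$, and $g'(r_2)<0$. This contradicts the maximality of $\mathbf B$. $\square$

### 3.3 Elimination of the blocks of size two

**Proposition 6.** *No irreducible block has size two. In particular, $\mathbf M$ is symmetric.*

*Proof.* Write such a block as in (1). It is not symmetric, so $b\ne0$. With

$$G(x,v):=(\sqrt x+\sqrt v)^p+|\sqrt x-\sqrt v|^p,$$

we have

$$\Phi(\mathbf B)=G(y,v)-\Lambda G(x,v),\qquad x=a^2+b^2,\quad y=x+1-2a,\quad v=c^2+d^2.$$

Fixing the trace fixes $a$, while $x\ge a^2$ and $v\ge0$ remain free. The block corresponds to a maximizer $(x_0,v_0)$ with $x_0>a^2$, and to $y_0=(a-1)^2+b^2>0$.

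On $\{x>0,v\ge0\}$, the function $G$ is $C^1$ and $G_x>0$. By homogeneity, $G_v/G_x=\kappa(v/x)$ for some continuous function $\kappa$. We claim that $\kappa$ is strictly decreasing. For $\sqrt{v/x}=\tanh\theta$ with $\theta>0$, a direct calculation gives

$$\kappa(v/x)=\frac{\tanh((p-1)\theta)}{\tanh\theta}.$$

The logarithmic derivative of the right-hand side is

$$\frac{2(p-1)}{\sinh(2(p-1)\theta)}-\frac2{\sinh(2\theta)},$$

which is negative because $u/\sinh u$ decreases. This proves the claim on $[0,1]$. The symmetry of $G$ gives $\kappa(1/u)=1/\kappa(u)$, which covers $[1,\infty)$.

Stationarity in $x$ reads $G_x(y_0,v_0)=\Lambda G_x(x_0,v_0)$. If $v_0>0$, then also $G_v(y_0,v_0)=\Lambda G_v(x_0,v_0)$. Dividing the two equations gives $\kappa(v_0/y_0)=\kappa(v_0/x_0)$. So $y_0=x_0$ and $\Lambda=1$, a contradiction.

If $v_0=0$, stationarity in $x$ becomes $y_0^{p/2-1}=\Lambda x_0^{p/2-1}$, so $y_0>x_0$. For small $v\ge0$, define $x(v)>a^2$ by $G(x(v),v)=G(x_0,0)$, and put $y(v)=x(v)+y_0-x_0>x(v)$. Since $x'(v)=-\kappa(v/x(v))$, we obtain, for small $v>0$,

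$$\frac d{dv}G(y(v),v)=G_x(y(v),v)\,\big[\kappa(v/y(v))-\kappa(v/x(v))\big]>0.$$

Thus $\Phi$ strictly increases along this curve, again a contradiction. $\square$

### 3.4 Diagonal matrices

We are left with the problem in $\ell_p^k$ studied in [9, 12]. Since all values of $k$ are needed, we give a full proof. Its first step, which counts the roots of the optimality equation, is in the spirit of these works.

**Proposition 7.** *The matrix $\mathbf M$ has exactly two distinct eigenvalues.*

*Proof.* We may take $\mathbf M$ diagonal. It is not scalar, since $\mathcal P(\mathbf M)\ne\mathbf 0$. By (2), its diagonal entries solve

$$\psi(m):=\varphi(m-1)-\Lambda\varphi(m)=-\beta.$$

We have $\psi'=(p-1)\delta$, where $\delta(m)=|m-1|^{p-2}-\Lambda|m|^{p-2}$. With $\gamma=\Lambda^{1/(p-2)}>1$, the function $\delta$ is positive on $(-1/(\gamma-1),1/(\gamma+1))$ and negative outside the closure of this interval. So there are at most three distinct entries.

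Suppose that there are three, say $m_1<m_2<m_3$ with multiplicities $n_1,n_2,n_3$. The numbers $\delta_i=\delta(m_i)$ satisfy $\delta_1<0<\delta_2$ and $\delta_3<0$. The entries average to one, so $m_3>1$ and

$$\psi(m_2)=\psi(m_3)<\psi(1)=-\Lambda<-1=\psi(0).$$

It follows that $m_1<m_2<0$.

The second-order condition for the maximality of $\Phi$ is

$$\sum_{j=1}^k\delta(M_{j,j})z_j^2\le0\qquad\text{whenever}\quad\sum_{j=1}^kz_j=0.$$

It forces $n_2=1$. Take $z_j=1/\delta(M_{j,j})$ at the entries other than $m_2$, and $z_j=w:=-n_1/\delta_1-n_3/\delta_3>0$ at the entry $m_2$. We obtain $\delta_2w^2-w\le0$, that is,

$$\sum_{i=1}^3\frac{n_i}{\delta_i}\ge0.\tag{4}$$

The equation $\psi(m_i)=-\beta$ can be written as $\delta_i(m_i-1)=\Lambda|m_i|^{p-2}-\beta$. Since $\sum_in_i(m_i-1)=0$, it gives

$$\beta\sum_{i=1}^3\frac{n_i}{\delta_i}=\Lambda\sum_{i=1}^3\frac{n_i}{H_i-\Lambda},\qquad H_i:=|1-1/m_i|^{p-2}.\tag{5}$$

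Here $H_1<\Lambda<H_2$ and $H_3<\Lambda$.

Put $t_i=-m_i$ for $i=1,2$, and $H(t)=(1+1/t)^{p-2}$. The equality $\psi(m_1)=\psi(m_2)$ says that $\Lambda$ is the average of $H$ over $[t_2,t_1]$ with weight $t^{p-2}$. The weight increases and $H$ decreases, so $\Lambda$ is at most the unweighted average. Since $H$ is log-convex, hence convex, the latter is at most $(H_1+H_2)/2$. Therefore $H_2-\Lambda\ge\Lambda-H_1>0$.

The first two terms on the right of (5) thus have a nonpositive sum, and the third is negative. This contradicts (4). $\square$

### 3.5 Computation of the constant

*Proof of Theorem 4.* For $k=2$ or $p=2$, both sides of the formula equal one. Let $k\ge3$ and $p>2$. Propositions 6 and 7 describe the extremal matrices, so it remains to maximize over $\mathbf M=\operatorname{diag}(a\mathbf I_j,b\mathbf I_{k-j})$ with $1\le j\le k/2$. With $\alpha=j/k$,

$$\frac{\|\mathcal P(\mathbf M)\|_{S_p}^p}{\|\mathbf M\|_{S_p}^p}=\alpha(1-\alpha)\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)\frac{|a-b|^p}{\alpha|a|^p+(1-\alpha)|b|^p}.$$

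By Hölder's inequality and its equality case, the maximum of the last fraction is

$$\big(\alpha^{1-p'}+(1-\alpha)^{1-p'}\big)^{p-1}=\frac{\big(\alpha^{p'-1}+(1-\alpha)^{p'-1}\big)^{p-1}}{\alpha(1-\alpha)}.$$

Hence $|||\mathcal P|||=\max_jC_p(j/k)$, which is the announced formula.

Now let $k\ge 3$ and $1<p<2$. Since $\mathcal P$ is self-adjoint, it has the same norm for $S_p$ and $S_{p'}$, and the formula is symmetric in $p$ and $p'$. Let $\mathbf M$ be extremal for $S_p$. Form $\mathbf N$ by raising the singular values of $\mathcal P(\mathbf M)$ to the power $p-1$ while keeping its singular vectors. Then

$$|||\mathcal P|||\,\|\mathbf N\|_{S_{p'}}\|\mathbf M\|_{S_p}=\langle\mathbf N,\mathcal P(\mathbf M)\rangle=\langle\mathcal P(\mathbf N),\mathbf M\rangle\le\|\mathcal P(\mathbf N)\|_{S_{p'}}\|\mathbf M\|_{S_p}.$$

So $\mathbf N$ is extremal for $S_{p'}$, hence symmetric with two distinct eigenvalues. The same then holds for $\mathcal P(\mathbf M)$ and for $\mathbf M$. $\square$

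**Remark.** For complex $k\times k$ matrices, the $S_p$-norm of $\mathcal P$ lies between the real constants in sizes $k$ and $2k$. Indeed, a complex matrix can be given a real trace by a unimodular factor. Its real $2k\times2k$ representation then has the same normalized trace and the same singular values, each repeated twice. The complex constant therefore also tends to $\max_\alpha C_p(\alpha)$ as $k\to\infty$. We do not determine it for every $k$.

## 4 Projection constants for Ky-Fan norms

The orders $s=1$ and $s=k$ give the spectral and nuclear norms. The remaining orders are covered by the next result, where $\theta:=1-1/\sqrt2$.

**Theorem 8.** *For $2\le s\le k-1$, one has $\lambda\big(\mathbb U_{\mathbf I},\mathcal M^{k\times k}_{(s)}\big)=\max\{\mu,\omega\}$, where*

$$\mu=\begin{cases}\dfrac12+\dfrac12\sqrt{1+\dfrac{(s-1)^2}{k-1}}&\text{if }s\in\{2,3\},\\[3mm]1+\dfrac{s-2}k&\text{if }s\ge4,\end{cases}$$

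$$\omega=\begin{cases}2-\dfrac{2s}k&\text{if }s\le\theta k,\\[3mm]\dfrac k{\sqrt{s(2k-s)}}&\text{if }s>\theta k\text{ and }s\text{ is even},\\[3mm]\dfrac{3k-2s+\sqrt{(k^2-4k+4s)\big(1+(s-1)(2k-s+1)\big)}}{s(2k-s+1)}&\text{if }s>\theta k\text{ and }s\text{ is odd}.\end{cases}$$

*Proof.* As in [3], we use the identity [1, Proposition IV.2.3]

$$\|\mathbf M\|_{(s)}=\min\{\|\mathbf M'\|_{S_1}+s\|\mathbf M''\|_{S_\infty}:\mathbf M=\mathbf M'+\mathbf M''\}.$$

It shows that the unit ball is the convex hull of the matrices $\mathbf u\mathbf v^\top$, with $\mathbf u,\mathbf v$ Euclidean unit vectors, and of the matrices $\mathbf U/s$, with $\mathbf U$ orthogonal. We maximize $\|\mathcal P(\cdot)\|_{(s)}$ over each family.

*Rank-one matrices.* After a sign change, $t=\mathbf u^\top\mathbf v/k$ ranges over $[0,1/k]$. On a plane containing $\mathbf u$ and $\mathbf v$, the matrix $\mathbf u\mathbf v^\top-t\mathbf I$ has squared Frobenius norm $1-2(k-1)t^2$ and determinant $-(k-1)t^2$. Its singular values there are

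$$\sigma_\pm=\tfrac12\pm\sqrt{\tfrac14-(k-1)t^2},$$

and the other $k-2$ singular values equal $t$. We have $\sigma_+\ge(k-1)/k\ge t$ and $\sigma_-=(k-1)t^2/\sigma_+\le t$. Therefore

$$\|\mathcal P(\mathbf u\mathbf v^\top)\|_{(s)}=\tfrac12+\sqrt{\tfrac14-(k-1)t^2}+(s-1)t.$$

This concave function has derivative $s-1-2(k-1)/(k-2)$ at $t=1/k$. For $s\ge4$, hence $k\ge5$, the derivative is positive and the maximum is at $t=1/k$. For $s\in\{2,3\}$, the maximum is interior and follows from the Cauchy–Schwarz inequality. In both cases, it equals $\mu$. The value at $t=1/k$ also shows that $\mu\ge1+(s-2)/k$.

*Orthogonal matrices.* After a sign change, $t=\operatorname{tr}(\mathbf U)/k\in[0,1]$. The singular values $\rho_1\ge\dots\ge\rho_k$ of $\mathbf U-t\mathbf I$ are the distances from $t$ to the eigenvalues of $\mathbf U$. They lie in $[1-t,1+t]$, those in the open interval have even multiplicity, and $\sum_j\rho_j^2=k(1-t^2)$.

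Conversely, for $0<t<1$, any list with these three properties occurs. To see this, take eigenvalues $e^{\pm i\phi_j}$ with $\rho_j^2=1+t^2-2t\cos\phi_j$. The sum condition then ensures that the trace is $kt$.

For $n\le k$, we deduce that

$$\sum_{j=1}^n\rho_j^2\le w_n(t):=k(1-t^2)-(k-n)(1-t)^2\le\frac{k^2}{2k-n}.\tag{6}$$

The concave quadratic $w_s$ attains this last bound at $t_1=(k-s)/(2k-s)$. With $t_0=1-2s/k$, we also have

$$w_s(t)-s(1+t)^2=2kt(t_0-t),\qquad t_1\le t_0\iff s\le\theta k.\tag{7}$$

If $s\le\theta k$, we bound $\sum_{j\le s}\rho_j$ by $s(1+t)$ for $t\le t_0$ and by $\sqrt{sw_s(t)}$ for $t\ge t_0$. Both bounds are at most $s(1+t_0)=s\omega$. Equality holds for $\mathbf U=\operatorname{diag}(-\mathbf I_s,\mathbf I_{k-s})$.

If $s>\theta k$, then (6) gives $\sum_{j\le s}\rho_j\le k\sqrt{s/(2k-s)}$. For even $s$, equality holds at $t=t_1$ for the list made of $s$ copies of $\sqrt{w_s(t)/s}$ and $k-s$ copies of $1-t$. This list is admissible by (7).

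It remains to treat odd $s>\theta k$, so that $s\ge3$. Wherever the radicand is nonnegative, define

$$\rho(t)=\sqrt{\frac{w_s(t)-(1+t)^2}{s-1}},\qquad g(t)=1+t+(s-1)\rho(t)\le\sqrt{sw_s(t)}.$$

With $A=2k-s+1$ and $B=k-s-1$, we have $w_s(t)-(1+t)^2=s-1+2Bt-At^2$. Completing the square and applying the Cauchy–Schwarz inequality yields

$$\max_tg(t)=1+\frac BA+\frac{\sqrt{\big((s-1)A+B^2\big)\big((s-1)A+1\big)}}{A}=s\omega.$$

If $s\ge k/2$, then $\omega$ and the true maximum over the matrices $\mathbf U/s$ are both at most

$$\frac{k}{\sqrt{s(2k-s)}}\le\frac2{\sqrt3}<\frac76\le1+\frac{s-2}k\le\mu,$$

and the theorem holds. We may therefore assume that $x:=s/k\in(\theta,1/2)$, so that $0<t_0<t_1$.

We first show that $s\omega$ is attained. Let $t_*$ maximize $g$. For $t<t_0$, we have $g(t)\le\sqrt{sw_s(t)}<\sqrt{sw_s(t_0)}=g(t_0)$, so $t_*\ge t_0$. Also $t_*<1$, since the radicand is negative for $t\ge1$. By (7), $\rho(t_*)\le1+t_*$. Moreover, $\rho(t_*)\ge1-t_*$, since otherwise $g(t_*)<s<g(t_0)$. The list made of $1+t_*$, of $s-1$ copies of $\rho(t_*)$, and of $k-s$ copies of $1-t_*$ is thus admissible. It gives the value $s\omega$.

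We finally show that $s\omega$ is never exceeded. If $-1$ is an eigenvalue of $\mathbf U$, then $\rho_1=1+t$, and (6) gives $\sum_{j\le s}\rho_j\le g(t)$. Otherwise, the singular values larger than $1-t$ come in pairs, so $\rho_s=\rho_{s+1}$. Writing $\rho_s=(\rho_s+\rho_{s+1})/2$ and using (6) with $n=s+1$, we get

$$\Big(\sum_{j\le s}\rho_j\Big)^2\le\frac{(s-1/2)k^2}{2k-s-1}\le\frac{sk^2}{2k-s}-k\,\frac{1-3x/2}{(2-x)^2}\le\frac{sk^2}{2k-s}-\frac{2s}9.\tag{8}$$

The last step holds because $(1-3x/2)/(2-x)^2$ decreases to $1/9$ on $[0,1/2]$ and $k>2s$.

On the other hand, $x>\theta$ gives $1+t_1<\sqrt2$, and $x<1/2$ gives $w_s(t_1)>4s/3$. Hence $\rho(t_1)^2>(4s/3-2)/(s-1)\ge1$. Together with (7), this shows that $1\le\rho(t_1)\le1+t_1<\sqrt2$. Consequently,

$$g(t_1)^2=sw_s(t_1)-(s-1)\big(1+t_1-\rho(t_1)\big)^2\ge\frac{sk^2}{2k-s}-(\sqrt2-1)^2s.$$

Since $(\sqrt2-1)^2<2/9$, comparison with (8) gives $\sum_{j\le s}\rho_j\le g(t_1)\le s\omega$. $\square$

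For $k=3$ and $s=2$, Theorem 8 gives the projection constant $(2+\sqrt6)/4\approx1.112$. By contrast, $\mathcal P$ has norm one on symmetric matrices. Indeed, it suffices to check the diagonal extreme points, which are $\operatorname{diag}(1,0,0)$, $\mathbf I/2$, and $\operatorname{diag}(1,1,-1)/2$ up to permutations and a global sign. The reduction to symmetric matrices in Theorem 4 therefore does not extend to all unitarily invariant norms.
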